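# Causal Direction Does Not Add Up: Additive Noise Graphs Whose Pairs Point Backward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamim's Causal Computational Asymmetry (CCA) orients a pair of variables by comparing training times, and scores a graph by summing over its edges. We determine how far the second step can be trusted, even with a perfect pairwise criterion. On **every** directed acyclic graph we construct an identifiable additive noise model (ANM) in which **every edge into a vertex with at least two parents is reversed**. The law of its endpoints is exactly a nonlinear, injective, Lipschitz ANM from effect to cause, and is not an ANM from cause to effect. No other edge can be reversed in any model. On a complete graph the distribution is faithful, and a perfect pairwise criterion misorients all edges but one. We also construct identifiable models with opposite causal orders and identical bivariate marginals.

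## 1 Introduction

Suppose the two-variable problem were solved: whenever a pair follows an identifiable additive noise model, some criterion names the cause. Could it orient a larger graph one edge at a time?

CCA [1] proposes to do so. The familiar objection is that two adjacent variables need not follow an ANM once the others are ignored. That objection suggests a safeguard: test the model on each pair, and trust the pairs that pass. We show that every pair can pass exactly while every answer is wrong.

Two small cases illustrate this. A common effect of two independent causes can look like the cause of each. In a triangle, two of the three edges can point backward, with no conditional independence to expose the error.

> **The Central Idea.** With hyperbolic secant noise, a pair can be turned around by making the effect depend on a suitable random angle. A second parent can supply that angle deterministically. Each parent can do this for the other at the same time.

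### 1.1 Contributions

1. **Reversal Theorem** (§4.4). An edge can be reversed exactly when its head has another parent. All such edges can be reversed at once, without hidden variables.
2. **Pairwise lower bound** (§5). All bivariate marginals together can fail to distinguish a causal order from its opposite.
3. **Boundary conditions** (§6). Mechanisms increasing in every argument still permit a fraction of reversed edges arbitrarily close to one. Gaussian noise permits none.

### 1.2 Organization

§2 reviews earlier work, and §3 defines the scores under study. §4 proves three lemmas and the main theorem. §5 and §6 give the lower bound and boundary conditions. §7 discusses scope.

## 2 Background and Related Work

### 2.1 From Pairs to Graphs

Bivariate ANMs are generically identifiable [2]. Zhang and Hyvärinen classify the exceptions under regularity assumptions [3]. Peters et al. identify whole graphs by repeatedly removing a sink [4], and our identifiability proof follows that induction.

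### 2.2 Marginal Models and the Position of This Work

Marginalization can destroy additive noise [5, 6]. Huang and Zhou note that omitting a parent can make orientation incorrect or inconclusive, and therefore condition on identified parents [7]. Janzing et al. give evidence that additive confounding is generically identifiable [8]. The experiments in [6] assume that confounded pairs admit no ANM. Faller et al. make the PC algorithm reverse an edge on a subset of variables, using a violation of faithfulness [9].

In our examples, marginalization creates an exact, identifiable ANM in the wrong direction, on the largest possible set of edges. We know of no earlier result of this kind.

### 2.3 Removing Randomness While Keeping Marginals

Gutmann, Kemperman, Reeds and Shepp, extending Lorentz and Kellerer, replace a $[0,1]$-valued density by a $\{0,1\}$-valued one with the same marginals [10]. Lemma 4.2 is a differentiable analogue for random angles. Its proof borrows a device from Mather [11]: shrink derivatives by stretching a coordinate, then apply a fixed-point theorem.

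## 3 The Pairwise Framework

### 3.1 Notation

An ANM on a directed acyclic graph (DAG) $G$ has the form
$$X_v=F_v(X_{\mathrm{pa}(v)})+\varepsilon_v,$$
with measurable mechanisms and independent noises.

The model is **identifiable** if every DAG carrying an ANM with the same joint law contains $G$. It is **adjacency-faithful** if adjacent variables are dependent given every set of other variables. In that case conditional independences determine the skeleton. For a complete DAG this is full faithfulness.

An edge $u\to v$ is **solo** if $u$ is the only parent of $v$, and **shared** otherwise. We write $C_b^k$ for functions with bounded continuous derivatives of orders $0,\dots,k$.

### 3.2 The Objective

**Definition 3.1.** An ordered pair $(C,E)$ is **admissible** if it satisfies the data assumptions of [1] and admits no ANM from $E$ to $C$. Those assumptions are:

- $E=f(C)+N$, with $f$ nonlinear, injective and Lipschitz;
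- $N$ is independent of $C$, centered, and of finite variance;
- $C$ has full support and finite fourth moment.

A score $\Delta$ of bivariate laws is **sound** if $\Delta(C,E)=-\Delta(E,C)$ always, and $\Delta(C,E)<0$ for admissible pairs. Its graph score is
$$\Delta(G')=\sum_{(i,j)\in G'}\Delta(X_i,X_j).$$

Z-scoring preserves admissibility. The CCA Asymmetry Theorem would make $\mathbb E[T_{\rm fwd}-T_{\rm rev}]$ sound. Our results apply to any sound replacement, so they cover every repair of the pairwise criterion.

## 4 Pairwise Reversal

### 4.1 Intuition Before the Math

Let $Y$ be a function of an angle plus hyperbolic secant noise. For the right function and angle law, the posterior of the angle given $Y$ is a Poisson kernel. Poisson kernels reproduce holomorphic functions. We can therefore obtain a prescribed backward model by continuing it to the unit circle.

The angle is initially random given the parents, which an ANM does not allow. We replace it by a rapidly turning function of the parents, and correct that function until the required marginals agree exactly.

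### 4.2 Formal Setup

**Noise.** Let $q(x)=\pi^{-1}\operatorname{sech}x$. With $\omega=\tanh w$,
$$q(x-w)=q(x)\,\frac{\sqrt{1-\omega^2}}{1-\omega\tanh x}.\tag{1}$$

**Elliptic functions.** For $0<\kappa<1$, put
$$\operatorname{sn}^{-1}(T;\kappa)=\int_0^T\frac{dt}{\sqrt{(1-t^2)(1-\kappa^2t^2)}}.$$
Let $K_\kappa=\operatorname{sn}^{-1}(1;\kappa)\ge\pi/2$, $K'_\kappa=K_{\sqrt{1-\kappa^2}}$ and $\nu_\kappa=e^{-\pi K'_\kappa/K_\kappa}$. We use three classical facts [12, 13].

- The map $\kappa\mapsto\nu_\kappa$ is an increasing bijection of $(0,1)$, and $\kappa\sim4\sqrt{\nu_\kappa}$ as $\kappa\to0$.
- The map $\operatorname{sn}^{-1}$ sends the upper half-plane conformally onto $(-K_\kappa,K_\kappa)+i(0,K'_\kappa)$. Real points with $1\le|T|\le1/\kappa$ go to the vertical sides, and those with $|T|\ge1/\kappa$ go to the top.
- For $|\operatorname{Im}u|<K'_\kappa$,
$$\kappa\operatorname{sn}(u;\kappa)=\frac{2\pi}{K_\kappa}\sum_{j\ge0}\frac{\nu_\kappa^{j+1/2}}{1-\nu_\kappa^{2j+1}}\sin\frac{(2j+1)\pi u}{2K_\kappa}.\tag{2}$$

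**Marginals.** Define probability densities on the line and the circle by
$$p_\kappa(x)=\frac{\operatorname{sech}x}{2K_\kappa\sqrt{1-\kappa^2\tanh^2x}},\qquad \rho_\kappa(\theta)=\frac1{4K_\kappa\sqrt{1-\kappa^2\cos^2\theta}}.$$
Under these densities, both $\tanh x$ and $\cos\theta$ have the law of $\operatorname{sn}(K_\kappa U;\kappa)$, with $U$ uniform on $[-1,1]$.

Put $w_\kappa(\theta)=\operatorname{artanh}(\kappa\cos\theta)$. Define $\zeta=\zeta_\kappa(y)\in(-1,1)$ by $\kappa\tanh y=2\zeta/(1+\zeta^2)$. Substitution in (1) gives
$$\rho_\kappa(\theta)\,q(y-w_\kappa(\theta))=p_\kappa(y)\,\frac{1-\zeta^2}{2\pi(1-2\zeta\cos\theta+\zeta^2)}.\tag{3}$$
The last factor is the Poisson kernel. In particular, $w_\kappa(\theta)$ plus independent $q$-noise has density $p_\kappa$.

**Pairs.** The model $\mathcal M(b\to a)$ has cause $C\sim p_b$, noise density $q$, and mechanism
$$f_{b,a}(y)=\operatorname{artanh}\big(aS_{b,a}(\tanh y)\big),\qquad S_{b,a}(T)=\operatorname{sn}\Big(\frac{K_a}{K_b}\operatorname{sn}^{-1}(T;b);a\Big).$$
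Since $f_{b,a}(C)$ has the law of $w_a(\theta)$, the effect has density $p_a$. Since $\operatorname{sn}^{-1}(\tanh y;b)=2K_b\int_0^yp_b$, the mechanism is strictly increasing and lies in $C_b^\infty$. It is therefore nonlinear, injective and Lipschitz.

**Remark.** When $a=b$, the joint density is proportional to $q(x)q(y)/(1-a\tanh x\tanh y)$. This is a non-identifiable model of the kind studied in [3]. It is exchangeable, so identical learners have equal expected training times in the two directions. The CCA Asymmetry Theorem thus needs at least the identifiability condition in Definition 3.1.

### 4.3 The Three Lemmas

**Lemma 4.1 (A Random Angle Reverses a Pair).** *Suppose $r=\nu_a/\nu_b\le1/100$. There is a function $R=R_{b,a}(x,\theta)\in C_b^\infty$, even in $\theta$, such that*
$$\int R\,p_a\,dx=0,\qquad\int R\,\rho_b\,d\theta=0,\tag{4}$$
$$\int p_a(x)\big(1+R(x,\theta)\big)\rho_b(\theta)\,q(y-w_b(\theta))\,d\theta=p_b(y)\,q(x-f_{b,a}(y)).\tag{5}$$
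*Moreover, $\sup|R|\to0$ as $r\to0$, uniformly in $b$.*

*Why this matters.* The left side of (5) generates $x$, then an angle, then $y$. The right side is an ANM from $y$ to $x$.

*Proof.* The map $T=2\zeta/(b(1+\zeta^2))$ sends the unit disc conformally onto the plane minus the real rays $|T|\ge1/b$. On the upper and lower half-discs set
$$u=\operatorname{sn}^{-1}(T;b),\qquad\tau(\zeta)=a\operatorname{sn}(K_au/K_b;a).$$
Here $|\operatorname{Im}u|\le K'_b$, and $K_aK'_b/K_b<K'_a$. Thus (2) applies and gives
$$|\tau|\le\frac4{1-r}\sum_{j\ge0}r^{j+1/2}=\frac{4\sqrt r}{(1-r)^2}<\frac12.$$

Along the real diameter, the two boundary values of $u$ either agree or are reflections about $\pm K_b$. By (2), $\operatorname{sn}(\cdot\,;a)$ is even about $\pm K_a$. So $\tau$ is continuous, and hence holomorphic, across the diameter. Furthermore,
$$(du/d\zeta)^2=\frac4{b^2(1+\zeta^2)^2-4\zeta^2},$$
and the denominator has no zero on $|\zeta|=1$. Therefore $\tau$ extends holomorphically beyond the closed disc. By construction, $\tau(\zeta_b(y))=\tanh f_{b,a}(y)$.

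Define
$$1+R(x,\theta)=\frac{q(x)}{p_a(x)}\operatorname{Re}\frac{\sqrt{1-\tau(e^{i\theta})^2}}{1-\tau(e^{i\theta})\tanh x}.\tag{6}$$
This is smooth in $(\tanh x,\theta)$ on a compact set. It is even in $\theta$ because $\tau$ is real on the diameter.

Equations (1) and (3), with the Poisson formula, give (5). Integrating (5) in $y$ gives the second identity in (4). For the first, note that
$$\int q(x)\frac{\sqrt{1-\omega^2}}{1-\omega\tanh x}\,dx=1$$
for real $|\omega|<1$ by (1), and for complex $|\omega|<1$ by analytic continuation.

Finally, $r\to0$ forces $a\to0$ and $\sup|\tau|\to0$. Both factors in (6) then tend uniformly to one. ∎

**Lemma 4.2 (Two Parents Replace the Randomness).** *Let $d,k\ge2$. Let $X$ have density $c(x)\prod_{i=1}^dq(x_i)$, and let an angle $\vartheta$ have conditional density $Q(x,\theta)$. Suppose $c,Q\in C_b^{2k+3}$ have positive infima.*

*Then there is $\Theta:\mathbb R^d\to\mathbb R$, with bounded continuous derivatives of orders $1,\dots,k-1$ and all $\partial_i\Theta\ge1$, such that*
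$$(X_{-j},\,\Theta(X)\bmod2\pi)\overset d=(X_{-j},\vartheta)\qquad(j=1,2),$$
*where $X_{-j}$ omits coordinate $j$.*

*Why this matters.* Every coordinate occurs in $X_{-1}$ or $X_{-2}$. The deterministic angle therefore has exactly the required joint law with each parent.

*Proof.* Rescale the circle to have length one. Write $x=(s,t,z)$ and $\lambda=(z,\theta)$, and put
$$m(x)=c(x)q(s)q(t),\qquad\Psi_0(x,\theta)=\int_0^\theta(Q(x,\theta')-1)\,d\theta',\qquad\beta(h)=h-\lfloor h\rfloor-\tfrac12.$$

*Step 1 (Reduction to two integral equations).* We will define $\Theta$ by
$$\Theta+\Psi(x,\Theta)=N\Phi(x),\tag{7}$$
where $N$ is large, $\Psi$ is periodic in $\theta$, and $\inf(1+\Psi_\theta)>0$.

Put $H=N\Phi-\theta-\Psi(x,\theta)$. For each integer $j$, we have $\Theta\ge\theta+j$ exactly when $H\ge j$. Hence, for $0\le\theta<1$,
$$\mathbf 1\{\Theta\bmod1<\theta\}=\lfloor\Theta\rfloor-\lfloor\Theta-\theta\rfloor=\theta+\big[\Psi+\beta(H)\big]_0^\theta.$$
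The conditional distribution function of $\vartheta$ is $\theta+[\Psi_0]_0^\theta$. It therefore suffices to arrange
$$\int m\,\big(\Psi-\Psi_0+\beta(H)\big)\,dt=0,\qquad\int m\,\big(\Psi-\Psi_0+\beta(H)\big)\,ds=0\tag{8}$$
for all values of the remaining variables.

*Step 2 (A phase with two steep regions).* Let $A_1$ be the union of $[-1,\infty)\times[-4,-3]$ and its negative. Let $A_2$ be the union of $[3,4]\times[-1,\infty)$ and its negative. These sets are at distance two. Put
$$\ell(s,t)=t+6-20(\tfrac52-s)_+-20(-\tfrac32-t)_+,$$
$$\Gamma_0(s,t)=\min\{\max\{s,\ell(s,t)\},\,-\ell(-s,-t)\}.$$
The function $\Gamma_0$ is Lipschitz and nondecreasing in each variable. It equals $s$ within distance $1/2$ of $A_1$. It equals $t+6$ and $t-6$, respectively, within that distance of the two parts of $A_2$.

Mollify at radius $1/4$ to obtain $\Gamma$. Its gradient is $(1,0)$ on the $1/4$-neighborhood of $A_1$ and $(0,1)$ on that of $A_2$. For a large $M$, set
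$$\Phi=\sum_ix_i+M\Gamma(s,t),\qquad\Lambda=N(M+1).$$

*Step 3 (A correction with prescribed marginals).* Choose a smooth probability density $\gamma$ supported in $[3,4]$. Choose a smooth step $\varphi$ equal to $0$ below $-1$ and $1$ above $1$. The functions
$$\chi_1=\varphi(s)\gamma(-t)+(1-\varphi(s))\gamma(t),\qquad\chi_2=\varphi(t)\gamma(s)+(1-\varphi(t))\gamma(-s)$$
are supported in $A_1$ and $A_2$, respectively.

For $e=(e_1(s,\lambda),e_2(t,\lambda))$ with $\int e_1\,ds=\int e_2\,dt=I(\lambda)$, define
$$U[e]=e_1\chi_1+e_2\chi_2+\Big\{I\gamma(s)\gamma(t)-\gamma(s)\!\int\! e_1\chi_1\,ds-\gamma(t)\!\int\! e_2\chi_2\,dt\Big\}.$$
Then $\int U[e]\,dt=e_1$ and $\int U[e]\,ds=e_2$. The braces contain a finite sum of fixed smooth compactly supported functions of $(s,t)$, with coefficients depending only on $\lambda$.

Let $J=\{(i,\alpha):i+|\alpha|\le k+1,\ |\alpha|\le k\}$. Let $\mathcal K$ consist of the pairs $e$ as above that are periodic in $\theta$ and have continuous derivatives satisfying
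$$|\partial_s^i\partial_\lambda^\alpha e_1|\le\eta q(s),\qquad|\partial_t^i\partial_\lambda^\alpha e_2|\le\eta q(t)\qquad((i,\alpha)\in J).$$
Set $\Psi=\Psi_0+U[e]/m$. The variable $t$ is bounded on $A_1$, and $s$ is bounded on $A_2$. So division by $m$ leaves these derivatives bounded, independently of $M$ and $N$. Fix $\eta$ small enough that $1+\Psi_\theta\ge\frac12\inf Q$ for all $e\in\mathcal K$.

Equation (8) now reads $e=B[e]$, where
$$B[e]=-\Big(\int m\beta(H)\,dt,\ \int m\beta(H)\,ds\Big).$$
The two components are periodic in $\theta$ and have equal integrals. We claim that, for large $N$, uniformly on $\mathcal K$,
$$|\partial_s^i\partial_\lambda^\alpha B_1[e]|\le\Big(\frac CM+\frac{C_M}N\Big)q(s)\qquad((i,\alpha)\in J).\tag{9}$$
Here $C$ is independent of $M$ and $N$, and $C_M$ is independent of $N$. The proof for $B_2$ exchanges the two coordinates and the two regions.

Choose $\xi(s,t)\in C_b^\infty$ equal to one near $A_2$ and supported inside its $1/4$-neighborhood. We split the integral using $\xi$.

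*Step 4 (Away from $A_2$).* In $\int(1-\xi)m\beta(H)\,dt$, the term $e_2\chi_2$ is absent from $\Psi$. Derivatives in $t$ therefore never fall on $e$. Also $H_t\ge N/2$.

Use the boundedly convergent series $\beta(h)=-\sum_{j\ge1}\sin(2\pi jh)/(\pi j)$, valid off the integers. Differentiating the $j$th oscillatory integral by $\partial_s^i\partial_\lambda^\alpha$ costs at most $(jN)^{k+1}$. Integrating by parts $k+2$ times in $t$ gains $(jN)^{-k-2}$. This uses at most $2k+3$ derivatives of $c$ and $Q$, and leaves an amplitude bounded by $C_Mq(s)q(t)$.

The differentiated series is thus dominated by $C_Mq(s)\sum_j1/(j^2N)$. This gives the second term of (9).

*Step 5 (Near $A_2$).* Here $s$ is bounded, so a bound $C/M$ suffices. The term $e_1\chi_1$ is absent, so derivatives in $s$ never fall on $e$. On each component of this region,
$$H=\Lambda t+N\Big(s+\sum_jz_j\Big)-\theta-\Psi+\text{const}.$$

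For $v$ supported in $\operatorname{supp}\xi$, put $\|v\|_0=\sup|v|/q(t)$ and $\|v\|_1=\|v\|_0+\|v_t\|_0$. Let $t_j$ solve $H=j$, and define
$$\mathcal Rv=\int v\,dt-\sum_{j\in\mathbb Z}\frac v{H_t}(t_j).$$
If $\|v\|_1<\infty$, integration by parts gives $\mathcal Rv=-\int\partial_t(v/H_t)\,\beta(H)\,dt$. In this region $H_t=\Lambda+O(1)$ and $H_{tt}=O(1)$, and the $t_j$ have spacing comparable to $1/\Lambda$. Since $\beta$ also has a bounded primitive,
$$|\mathcal Rv|\le C\|v\|_0,\qquad|\mathcal Rv|+\Big|\int v\beta(H)\,dt\Big|\le\frac{C\|v\|_1}\Lambda.\tag{10}$$

Let $D$ be a first derivative in $s$ or $\lambda$. From $Dt_j=-DH/H_t$ we obtain
$$D\!\int v\beta(H)\,dt=\int(Dv)\beta(H)\,dt+\mathcal R(v\,DH),$$
$$D\,\mathcal Rv=\mathcal R(L_Dv),\qquad L_Dv=Dv-\partial_t\Big(v\frac{DH}{H_t}\Big).$$
Moreover,
$$\frac{DH}{H_t}=c_D+\frac{\sigma_D}\Lambda,\qquad\sigma_D=\frac{c_D\Psi_t-D\Psi}{1-\Psi_t/\Lambda},$$
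where the constant $c_D$ is $-1/\Lambda$ for $D=\partial_\theta$ and $N/\Lambda$ otherwise.

Apply $\partial_s^i\partial_\lambda^\alpha$ to $\int\xi m\beta(H)\,dt$, taking the $s$-derivatives first. The term in which every derivative falls on $\xi m$ is $O(1/\Lambda)$ by (10). Each of the boundedly many other terms has the form
$$N\,\mathcal R(L_{D_l}\cdots L_{D_1}v),\qquad v=(\text{a derivative of }\xi m)\cdot DH/N.$$
Either $D=\partial_s$ and $l\le k$, or $D$ is a $\lambda$-derivative and $l\le k-1$. Expand
$$L_{D_l}\cdots L_{D_1}v=v'+v''/\Lambda,\qquad v'=\prod_{j=1}^l(D_j-c_{D_j}\partial_t)\,v.$$

In both cases, $v'$ and $v'_t$ place at most $k+1$ derivatives on $e$, of which at most $k$ are in $\lambda$. The same holds for $v''$: each $\sigma_{D_j}$ contains first derivatives of $\Psi$, and receives at most one $\partial_t$ from its own operator and $l-1$ further derivatives. All these derivatives are controlled by $J$.

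Hence $\|v'\|_1+\|v''\|_0\le C$. By (10), each term is at most $CN/\Lambda\le C/M$. This proves (9).

*Step 6 (Fixed point).* Choose $M$, and then $N$, so that $B(\mathcal K)\subset\mathcal K$. The closure $\overline{\mathcal K}$ under locally uniform convergence is convex, and is compact by Arzelà–Ascoli. Its members retain equal integrals and the derivative bounds through total order $k-1$.

For each member, $H$ is strictly increasing in $s$ and in $t$. It is therefore an integer at only countably many points of each line of integration. Dominated convergence shows that $B_1[e](s,\lambda)$ is jointly continuous in $(e,s,\lambda)$, and likewise for $B_2$. So $B$ is a continuous self-map of $\overline{\mathcal K}$.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. This gives (8). The implicit function theorem applied to (7) gives the stated regularity. Finally,
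$$\partial_i\Theta=\frac{N\partial_i\Phi-\partial_i\Psi}{1+\Psi_\theta}\ge1$$
provided $N$ was chosen large enough. ∎

**Lemma 4.3 (Assembly and Identifiability).** *Let $G$ have $n$ vertices, and put $\delta_n=4^{-n}/(2n)$. Choose $\kappa_v\in(0,\frac12]$, unequal across solo edges. For each shared edge $u\to v$, choose $R_{uv}\in C_b^\infty$ with $|R_{uv}|\le\delta_n$ satisfying (4) for $(a,b)=(\kappa_u,\kappa_v)$.*

*For every $k$ there is an ANM on $G$, with $C_b^k$ mechanisms and noise $q$ at every non-root, such that:*

1. *Each $X_v$ has density $p_{\kappa_v}$. A solo edge has law $\mathcal M(\kappa_u\to\kappa_v)$. A shared edge has the density on the left of (5), with $R=R_{uv}$.*
2. *The model is identifiable.*
3. *If $X_u\perp X_v\mid X_S$, then $|\mathbb E[\tanh X_u\tanh X_v]|\le C_n\kappa_*^2$, where $\kappa_*=\max_v\kappa_v$.*

*Why this matters.* The edge laws can be prescribed separately, while the joint law still determines the true graph.

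*Proof.* *Step 1 (Construction).* Proceed in topological order. Give a root density $p_{\kappa_v}$. At the head of a solo edge, use $f_{\kappa_u,\kappa_v}$. Every mechanism will satisfy $|\tanh F_v|\le\kappa_v$. By (1), each factor of the joint density, divided by $q(x_v)$, then lies in $[\frac12,2]$ and equals $1+O(\kappa_*)$. The root factors have the same properties.

Suppose $v$ has several parents, with joint density $\mu=c\prod_uq(x_u)$. Then $2^{-n}\le c\le2^n$. Also $c\in C_b^j$ if all earlier mechanisms are. Define
$$Q(x,\theta)=\rho_{\kappa_v}(\theta)\Big[1+\frac{\prod_up_{\kappa_u}(x_u)}{\mu(x)}\sum_uR_{uv}(x_u,\theta)\Big],$$
where $u$ ranges over the parents. The bracket is at least $1/2$. By (4), $Q$ is a conditional density, and the $(x_u,\theta)$-marginal of $\mu Q$ is $p_{\kappa_u}(1+R_{uv})\rho_{\kappa_v}$.

Apply Lemma 4.2 and set $F_v=w_{\kappa_v}(\Theta)$. Together with (3), this proves claim 1. To retain enough derivatives, construct the $v$th mechanism in $C_b^{k_v}$, where $k_n\ge\max(k,1)$ and $k_v=2k_{v+1}+5$.

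*Step 2 (Identifiability).* Suppose the law is also an ANM on $G'$, and let $v$ be a sink of $G'$. The conditional density of $X_v$ given all other variables is almost everywhere a translate of one density $g$. This conditional density and its mean are continuous in the conditioning values, so the statement holds everywhere. The density $g$ is continuous and lies between two positive multiples of $q$.

Suppose $v$ has a child in $G$, and let $j$ be its last child in topological order. Fix all coordinates except $x=x_v$ and $y=x_j$. Write $\omega(x)=\tanh F_j$, which is nonconstant. Only the factor of $j$ contains both $x$ and $y$. Hence (1) gives
$$\frac1{g(x-m(y))}=Z(y)\,\frac{1-\omega(x)\tanh y}{A(x)},$$
with $A,Z>0$ and $m$ continuous.

Distinct values of $y$ give nonproportional functions of $x$. Thus the translates of $1/g$ over an open interval lie in $V=\operatorname{span}(1/A,\omega/A)$, and any two of them span it. It follows that $V$ is invariant under small translations, and hence under all translations.

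A two-dimensional translation-invariant space of continuous functions is the solution space of a second-order linear differential equation with constant coefficients [14]. Since $1/g$ grows like $e^{|x|}$ at both ends, the characteristic roots are $\pm1$. Therefore
$$1/A,\ \omega/A\in\operatorname{span}(\cosh x,\sinh x).\tag{11}$$
So $\omega$ is a Möbius function of $\tanh x$, and in particular is monotone.

If $v\to j$ is shared, then $\omega=\kappa_j\cos\Theta$ with $\partial_x\Theta\ge1$, which is not monotone. If it is solo, then $S_{\kappa_v,\kappa_j}$ is a Möbius map fixing $-1,0,1$. It is the identity, which forces $\kappa_v=\kappa_j$. Both cases are contradictions.

Thus $v$ is a sink of $G$. Its conditional mean given the other variables depends on each of its $G$-parents. Since the density is positive, these are all $G'$-parents. Delete $v$ and use induction.

*Step 3 (Dependence).* Let $c$ now be the density of $(X_u,X_v,X_S)$ relative to $\prod q$. Then $\log c=c-1+O_n(\kappa_*^2)$ uniformly. Under conditional independence, $\log c$ is a sum of two bounded functions, one omitting $x_u$ and one omitting $x_v$. Its integral against $\tanh x_u\tanh x_v\prod q$ is therefore zero. This proves claim 3. ∎

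Applied to a single edge, the lemma shows that $\mathcal M(b\to a)$ is admissible for distinct $a,b\in(0,\frac12]$.

### 4.4 The Reversal Theorem

**Theorem 4.4 (Pairwise Reversal).** *For every DAG $G$ and every $k$, there is an identifiable, adjacency-faithful ANM on $G$, with $C_b^k$ mechanisms, in which:*

- *$(X_v,X_u)$ is admissible for every shared edge $u\to v$;*
- *$(X_u,X_v)$ is admissible for every solo edge $u\to v$.*

*In no ANM on $G$ is $(X_v,X_u)$ admissible for a solo edge $u\to v$.*

*Proof.* Number the vertices topologically. Fix $r\le1/100$ so small that Lemma 4.1 gives $|R_{b,a}|\le\delta_n$ whenever $\nu_a/\nu_b\le r$. For small $\epsilon>0$, define $\kappa_v$ by $\nu_{\kappa_v}=\epsilon r^{n-v}$.

Apply Lemma 4.3 with $R_{uv}=R_{\kappa_v,\kappa_u}$. By (5), on each shared edge $(X_v,X_u)$ has law $\mathcal M(\kappa_v\to\kappa_u)$. On each solo edge $(X_u,X_v)$ has law $\mathcal M(\kappa_u\to\kappa_v)$. These pairs are admissible, and the full model is identifiable.

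For adjacency-faithfulness, (1) gives $\int\tanh y\;q(y-w)\,dy=\frac12\tanh w+O(w^2)$. Hence, in $\mathcal M(b\to a)$, as $a,b\to0$,
$$\mathbb E[\tanh C\tanh E]=\frac a2\,\mathbb E[\operatorname{sn}(K_bU;b)\operatorname{sn}(K_aU;a)]+O(a^2)=a\big(\tfrac14+o(1)\big).\tag{12}$$
As $\epsilon\to0$, every $\kappa_v$ has order $\sqrt\epsilon$. On each edge, (12) therefore exceeds the $O(\epsilon)$ bound in Lemma 4.3(3).

Finally, a solo edge always satisfies $X_v=F_v(X_u)+\varepsilon_v$ with independent noise. This rules out admissibility in the opposite direction. ∎

**Corollary 4.5 (Failure of Every Sound Graph Score).** *In this model, every sound score has a unique minimizer among acyclic orientations of the true skeleton. That minimizer reverses every shared edge.*

*Proof.* This orientation uniquely minimizes every summand, so only acyclicity needs checking. Call a vertex multi-parent if it has several parents in $G$. After reversal, such a vertex receives edges only from later multi-parent vertices. Following a cycle backward shows that no cycle contains one. A cycle avoiding these vertices would already be a cycle of $G$. ∎

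*Reading the result.* If every non-root has at least two parents, **all** edges are misoriented. On a complete DAG, exactly $\binom n2-1$ are.

The score $\mathrm{MDL}+\lambda_3\Delta$ used in [1] selects the same orientation for sufficiently large $\lambda_3$. On a complete skeleton it does so for every $\lambda_3>0$, provided the MDL term is constant on Markov equivalence classes, as Gaussian BIC is.

## 5 Mathematical Proofs: The Pairwise Lower Bound

Combining the pairs by something other than a sum does not solve the problem.

**Theorem 5.1 (Opposite Orders, Identical Pairs).** *For every $n\ge3$ and $k$, there are two identifiable, faithful ANMs on complete $n$-vertex DAGs, with $C_b^k$ mechanisms, whose causal orders are opposite and whose bivariate marginals all agree.*

*Any possibly randomized orientation rule that receives only these marginals therefore misorients at least half the edges, in expectation, on one of the two models.*

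*Proof.* Use the order $1,\dots,n$ and the number $r$ from Theorem 4.4. Set $\nu_{\kappa_1}=\nu_{\kappa_n}=\epsilon$, and $\nu_{\kappa_v}=\epsilon r$ at every other vertex.

On the edge $n-1\to n$, use $R_{\kappa_n,\kappa_{n-1}}$. On every other shared edge, use
$$R_{uv}(x,\theta)=\frac{\delta_n}{\kappa_*}\,\zeta_{\kappa_u}(x)\cos\theta.$$
This satisfies (4) by symmetry. It is bounded by $\delta_n$ because $|\zeta_\kappa|\le\kappa$. Apply Lemma 4.3.

Both $(X_1,X_2)$ and $(X_n,X_{n-1})$ have law $\mathcal M(\kappa_1\to\kappa_2)$. By (3), every other pair has density
$$p_{\kappa_u}(x)p_{\kappa_v}(y)\Big[1+\frac{\delta_n}{\kappa_*}\zeta_{\kappa_u}(x)\zeta_{\kappa_v}(y)\Big].$$
For these pairs, $\mathbb E[\tanh X_u\tanh X_v]\sim\delta_n\kappa_u\kappa_v/(16\kappa_*)$, which has order $\sqrt\epsilon$. Together with (12) and Lemma 4.3(3), this gives faithfulness for small $\epsilon$.

Put $\widetilde X_v=X_{n+1-v}$. Since $\kappa_v=\kappa_{n+1-v}$, the vectors $X$ and $\widetilde X$ have the same bivariate marginals. Their orders are opposite, so each output edge is wrong in exactly one model. ∎

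A uniformly random order attains one half, so the bound is sharp.

## 6 Boundary Conditions

The mechanisms in Theorem 4.4 oscillate, although every adjacent pair has a monotone model. Monotone mechanisms can be almost as misleading.

**Proposition 6.1 (Monotone Mechanisms).** *For every $d\ge1$, there is an identifiable ANM $Y=F(X_1,\dots,X_d,Z)+\varepsilon$ with independent parents in which every $(Y,X_i)$ is admissible. The mechanism lies in $C_b^\infty$ and is strictly increasing in every argument.*

*Proof.* Fix $b=1/2$, take $a$ small, and write $R=R_{b,a}$. Give all parents density $p_a$, with distribution function $P$, and let $\varepsilon\sim q$. Define $\Theta\in(0,\pi)$ by
$$2\int_0^\Theta\Big(1+\sum_iR(x_i,\theta)\Big)\rho_b(\theta)\,d\theta=1-P(z).$$
For small $a$ the integrand is bounded below by a positive constant. So $F=w_b(\Theta)$ lies in $C_b^\infty$ and increases strictly in $z$. By evenness, (4) and (5), each $(Y,X_i)$ has law $\mathcal M(b\to a)$.

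For monotonicity in $x_i$, put $T=\tanh x_i$. Equations (2) and (6) give, uniformly as $a\to0$,
$$a^{-1}\partial_TR\to h(\theta):=\operatorname{Re}\sin\frac{\pi u(e^{i\theta})}{2K_b}.$$
As $\theta$ runs from $0$ to $\pi$, $u$ runs along the top of its rectangle from right to left. Thus $h$ is strictly decreasing.

Both $\partial_TR$ and $h$ have zero $\rho_b$-integral on $[0,\pi]$. Hence $\int_0^\theta h\rho_b\ge c\min(\theta,\pi-\theta)$ for some $c>0$. The corresponding integral of $a^{-1}\partial_TR-h$ is $o(1)\min(\theta,\pi-\theta)$. Therefore $\int_0^\theta(\partial_TR)\rho_b>0$ on $(0,\pi)$ for small $a$. So $\Theta$ decreases, and $F$ increases, strictly in $x_i$.

For identifiability, suppose a parent is a sink in another ANM representation. The argument leading to (11) applies with $A=p_a\sqrt{1-\omega^2}$. It makes $(1\pm\omega)/(A\cosh x)$ affine in $T=\tanh x$, with product proportional to $1-a^2T^2$. Taking their ratio gives $F=\pm\operatorname{artanh}(aT)+\text{const}$ in that variable.

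The range of $F$ in that variable would then have length $2\operatorname{artanh}a$, whatever the other coordinates. In $z$ its length is $2\operatorname{artanh}b$. In $x_i$ its length tends to zero as $z\to\infty$. So the only possible sink is $Y$, whose conditional mean depends on every parent. ∎

The choice of noise does matter.

**Proposition 6.2 (Gaussian Noise).** *If $\varepsilon_v$ is nondegenerate Gaussian and $u\to v$ is an edge, then $(X_v,X_u)$ is not admissible.*

*Proof.* Suppose $X_u=f(X_v)+N$, with $f$ continuous and $N\perp X_v$. Let $\phi$ be the density of $\varepsilon_v$. For real $t$, the function
$$E_t(y)=\mathbb E\big[e^{itX_u}\phi(y-F_v)\big]$$
is entire and bounded by $Ce^{C|y|^2}$. On the real line,
$$E_t(y)=E_0(y)\,e^{itf(y)}\,\mathbb Ee^{itN}.$$

Fix $t>0$ such that the characteristic function of $N$ has no zero in $[0,t]$. For every integer $j\ge1$, the function $e^{itf/j}$ extends meromorphically. So $e^{itf}$ has meromorphic roots of all orders, and therefore has neither zeros nor poles.

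As an entire quotient of functions of order at most two, it has order at most two. By Hadamard's factorization theorem, $f$ is a polynomial of degree at most two. It cannot be both nonlinear and injective. ∎

## 7 Discussion

### 7.1 What the Results Mean

The direction is present in the joint law in every example above. It is lost when the variables are examined in pairs. Better optimizers, more data and exact residual tests on the edges cannot prevent the errors in Corollary 4.5. For general ANMs, Theorem 5.1 shows that a consistent method must look beyond bivariate marginals, as [4, 7] do.

### 7.2 Limitations

**(1) Worst case.** The examples are specially constructed. We do not claim that exact reversal is common, and we report no experiments.

**(2) Size of the effects.** The dependencies weaken as $n$ grows, and we have not quantified the derivative bounds.

**(3) Faithfulness.** We prove full faithfulness for complete DAGs. For other graphs, Theorem 4.4 gives only adjacency-faithfulness.

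**(4) Additional structure.** The results do not cover mechanisms required to be sums of univariate functions. Nor do they limit what the full procedure of [1] can learn from interventions.

## 8 Conclusion

A criterion that orients every admissible pair correctly can still misorient an entire graph. The dividing line is the second parent. An edge into a single-parent vertex can never look like an identifiable ANM in reverse, while all other edges can do so together.

## References

[1] A. Tamim. Causal direction from convergence time: faster training in the true causal direction. arXiv:2602.22254, 2026.

[2] P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.

[3] K. Zhang, A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

[4] J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.

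[5] R. Cai, J. Qiao, K. Zhang, Z. Zhang, Z. Hao. Causal discovery with cascade nonlinear additive noise models. arXiv:1905.09442, 2019.

[6] D. Janzing, P. Faller, L. C. Vankadara. Reinterpreting causal discovery as the task of predicting unobserved joint statistics. arXiv:2305.06894, 2023.

[7] S. Huang, Q. Zhou. Nonlinear causal discovery through a sequential edge orientation approach. arXiv:2506.05590, 2025.

[8] D. Janzing, J. Peters, J. Mooij, B. Schölkopf. Identifying confounders using additive noise models. *UAI*, 2009.

[9] P. Faller, L. C. Vankadara, A. Mastakouri, F. Locatello, D. Janzing. Self-compatibility: evaluating causal discovery without ground truth. *AISTATS*, 2024.

[10] S. Gutmann, J. Kemperman, J. Reeds, L. Shepp. Existence of probability measures with given marginals. *Ann. Probab.* 19, 1991.

[11] J. Mather. Commutators of diffeomorphisms. *Comment. Math. Helv.* 49, 1974.

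[12] E. Whittaker, G. Watson. *A Course of Modern Analysis*, 4th ed., Chapters 21–22. Cambridge, 1927.

[13] Z. Nehari. *Conformal Mapping*, Chapter VI. McGraw-Hill, 1952.

[14] P. Anselone, J. Korevaar. Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* 15, 1964.
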